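# The Sequential Cost of Batched Combinatorial Semi-Bandits with Approximate and Exact Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

`SE-BC` (Anonymous, 2027) learns stochastic combinatorial semi-bandits in $O(\log\log T)$ feedback batches, but it plans each batch by a sequential scan of the feasible family. We determine how much sequential work is unavoidable when rewards are linear and the family is accessible only through an optimization oracle. There are $m$ base arms, super arms have size at most $k\le m/2$, and the learner makes polynomially many queries in $r$ parallel stages.

Consider an $\alpha$-approximation oracle with $1/2\le\alpha\le1-2/k$ and $\alpha k$ an integer, and let $T\ge mk^4$. We prove that the minimax $\alpha$-regret is $\sqrt{mT}\,(\sqrt k+\min\{k,m/r\})$, up to logarithmic factors in the regret and in $r$. When $k$ and $T$ are polynomially related to $m$, near-optimal regret therefore takes $\widetilde\Theta(m/\sqrt k)$ stages. With an exact oracle it takes $\widetilde\Theta(\min\{k,m^{1/3},m^{1/2}k^{-1/4}\})$ stages. The lower bounds allow feedback after every round, while the matching algorithms use $O(\log\log T)$ batches.

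## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly plays a feasible set of at most $k$ out of $m$ base arms and observes their outcomes. The feasible family is usually too large to list, so the learner reaches it through an offline solver. It therefore waits for two things: feedback from the environment and answers from the solver. The number of *batches* measures the first wait. The number of successive stages of parallel solver calls, which we call the *depth*, measures the second.

Kim et al. (2025) gave two algorithms for linear rewards. `AROQ-CMAB` has near-optimal regret $\widetilde O(\sqrt{mkT})$ at depth $O(m\log\log T)$. `SROQ-CMAB` has depth $O(\log\log T)$ but loses a factor $\sqrt k$ in regret.

Anonymous (2027) viewed these updates as feedback batches and removed the factor $m$ from their number, assuming an $\alpha$-approximation oracle. Their algorithm, `SE-BC`, scans the active super arms for one with many under-explored base arms, updates the counts, and repeats. Each step depends on the previous one. The natural next improvement would be to parallelize this sweep.

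*With an approximation oracle, can the factor $m$ be removed from the depth as well as from the number of batches?*

If it cannot, the cause might be the oracle's error or its restriction to linear objectives.

*What depth is needed, for each $m$ and $k$, if the oracle is exact, or can even perform a whole step of the sweep?*

We answer both questions for linear rewards, black-box access to the feasible family, and polynomially many queries.

- **Approximation oracles.** We find the whole regret–depth tradeoff when $1/2\le\alpha\le1-2/k$, $\alpha k$ is an integer and $T\ge mk^4$. Up to logarithmic factors, the regret stays at $k\sqrt{mT}$ until depth $m/k$ and becomes optimal only at depth $m/\sqrt k$. For $k=m^\zeta$ with small $\zeta>0$ and $T$ polynomial in $m$, almost all of the factor $m$ is necessary. A relative oracle error of $2/k$ is enough to cause this.
- **Exact oracles.** Near-optimal regret takes depth $\widetilde\Theta(\min\{k,m^{1/3},m^{1/2}k^{-1/4}\})$. The answer is the same for an oracle that performs a step of the sweep. For that stronger oracle we find the tradeoff at every depth.
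- **Batches.** Our algorithms use no more batches than `SE-BC`, and our lower bounds hold with unlimited batches.

**Table 1:** Linear rewards. Logarithmic factors are omitted from regret and depth. The rows from this work have matching lower bounds under the conditions of Theorems 2 and 3.

| Access to the family | Result | Regret$/\sqrt{mT}$ | Depth | Batches |
|---|---|---|---|---|
| Approximate oracle | `AROQ-CMAB` | $\sqrt k$ | $m$ | $O(m\log\log T)$ |
| Exact oracle | `SROQ-CMAB` | $k$ | $1$ | $O(\log\log T)$ |
| Explicit scan | `SE-BC` | $\sqrt k$, plus an initialization term | not measured | $O(\log\log T)$ |
| Approximate oracle | This work | $\sqrt k+\min\{k,m/r\}$ | $r$ | $O(\log\log T)$ |
| Exact oracle | This work | $\sqrt k$ | $\min\{k,m^{1/3},m^{1/2}k^{-1/4}\}$ | $O(\log\log T)$ |
| Score oracle | This work | $\sqrt k+\min\{k/\sqrt r,\sqrt{mk/r^3},m/r^2\}$ | $r$ | $O(\log\log T)$ |

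## 2 Related Work

Chen et al. (2013) developed the CMAB framework with approximation oracles. Kveton et al. (2015) established the rate $\widetilde\Theta(\sqrt{mkT})$ for stochastic linear rewards. Doubly logarithmic batch schedules appear in Perchet et al. (2016) and Gao et al. (2019). Hanna et al. (2023) obtained oracle-efficient batched linear bandits by softening elimination, and we also penalize estimated gaps instead of discarding actions.

The closest works are Kim et al. (2025), who study depth under the name *adaptivity complexity*, and Anonymous (2027). Neither proves a depth lower bound that grows with $m$ or $k$. From the latter we borrow the dyadic exploration scales and the benchmark certified by lower confidence bounds.

Hiding random layers so that each stage uncovers only one goes back to Karp et al. (1988) and Nemirovski (1994). They proved cube-root lower bounds for matroid bases and convex optimization, and Chakrabarty et al. (2021) did so for submodular minimization. Random smoothing gives parallel speedups in convex optimization (Duchi et al., 2012), including cube-root depth for $\ell_\infty$-Lipschitz functions at constant accuracy (Chakrabarty et al., 2023). We use both ideas, along with memoryless perturbations in the manner of Kalai & Vempala (2005). In our problem a single query already solves the offline task. Depth is needed only to find actions that explore efficiently.

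## 3 Problem Setting

### 3.1 Stochastic CMAB with linear rewards

Throughout, $1\le k\le m/2$ and $T\ge\max\{m,4\}$. The nonempty family $\mathcal I\subseteq2^{[m]}$ consists of sets of size at most $k$. Outcome vectors in $[0,1]^m$ are i.i.d. across rounds with mean $\mu$, and may be correlated within a round. Write $w(S)=\sum_{i\in S}w_i$ and $\mathrm{OPT}=\max_{S\in\mathcal I}\mu(S)$. For $\alpha\in[1/2,1]$, the $\alpha$-regret is
$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}-\mu(S_t)\big).$$
Linear rewards satisfy the assumptions of Anonymous (2027) with $\kappa=1$, so our lower bounds also apply to their larger reward class under oracle access.

### 3.2 Oracles and depth

**Definition 1 ($\alpha$-oracle).** An $\alpha$-oracle is a fixed map that sends each $w\in\mathbb R_{\ge0}^m$ to some $S\in\mathcal I$ with $w(S)\ge\alpha\max_{A\in\mathcal I}w(A)$. It is *exact* if $\alpha=1$.

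**Definition 2 (Score oracle).** A query with $c$ colors consists of $w\in\mathbb R^m$, a coloring of the arms with $c$ colors, and a real function $F$ that is nondecreasing in its first argument. A score oracle is a fixed map that returns a maximizer over $\mathcal I$ of $F(w(S),n_1(S),\dots,n_c(S))$. Here $n_b(S)$ counts the arms of color $b$ in $S$.

**Example 1.** One color gives exact linear optimization, and three colors can force arms in or out. A step of the `SE-BC` sweep needs $O(\log 2k)$ colors. Let $w$ be the upper confidence vector and color each arm by its contribution to the deficiency score. Let $F$ equal the score if $w(S)$ reaches the benchmark, and $-1$ otherwise.

The learner knows $m,k,T,\alpha$ and accesses $\mathcal I$ only through the oracle. A *stage* is a collection of queries submitted together, at a time of the learner's choice. The *depth* is the maximum number of stages in a run. All other computation is free.

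The learner plays only sets that the oracle has returned. This is forced if its plays must be feasible on every instance, because a set that has not been returned can be deleted from $\mathcal I$ without invalidating any earlier answer.

The two rates in our results are
$$\psi_{\rm app}(r)=\min\Big\{k,\frac mr\Big\},\qquad \psi_{\rm ex}(r)=\min\Big\{\frac k{\sqrt r},\sqrt{\frac{mk}{r^3}},\frac m{r^2}\Big\}.$$
The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(mT)$.

## 4 High Level Ideas

Suppose every affordable action known to the learner contains only $u$ poorly explored arms. A typical arm is then sampled about $uT/m$ times, so differences of size $\delta\approx\sqrt{m/(uT)}$ go undetected. If a hidden action has $s$ arms that are each better by $\delta$, the regret is about $s\sqrt{mT/u}$. We hide such an action behind $r$ random levels, of which each stage uncovers at most one. The levels must fit among the $m$ arms, which gives $s\approx\min\{k,m/r\}$.

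With an approximation oracle, a level only has to compete with the hidden action. Smaller sets, which are too costly to explore with, certify the approximation ratio against all other levels. A logarithmic $u$ then suffices.

With an exact oracle, each level must beat every later level on every query. We build a level as a Poisson process of sets, each allowed some number of arbitrary extra arms. Allowing one more arm halves the intensity. Levels can then be compared through their intensities, which gives $u\approx r+r^3s/m$.

The algorithm covers the base arms by inexpensive super arms at each dyadic scale. Greedy covering at scale $s$ takes $m/s$ stages. With an exact oracle, we instead ask many randomly perturbed queries at once and remove the arms that appear most often. Either many arms are removed or the expected optimal value drops noticeably.

## 5 Main Results

### 5.1 The Proposed Algorithm

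Fix an integer $r\ge1$ and a large universal constant $C_0$. The algorithm has an approximate mode, with $\psi=\psi_{\rm app}(r)$, and an exact mode, with $\psi=\psi_{\rm ex}(r)$. Set
$$L=\lceil C_0\ln(mT)\rceil,\qquad W=C_0L^{3/2}\sqrt m\,(\sqrt k+\psi).$$

**Batch length.** Let $\varepsilon_*=W\sqrt{8L/T}$ and $\varepsilon_\ell=\varepsilon_*(k/\varepsilon_*)^{2^{-\ell}}$. Batch $\ell\ge1$ has length
$$B_\ell=\lceil T\varepsilon_*/\varepsilon_{\ell-1}\rceil=\lceil T\varepsilon_*^2/\varepsilon_\ell^2\rceil,$$
truncated at the horizon.

**Benchmark and cost.** We keep a lower confidence vector $\theta$, initially zero. At the start of batch $\ell$, put $\varepsilon=\varepsilon_{\ell-1}$ and query $\theta$. Let $\widehat S$ maximize $\theta$ among all sets returned so far, and define
$$\Gamma=\theta(\widehat S),\qquad g(S)=(\Gamma-\theta(S))_+/\varepsilon,\qquad \mathrm{cost}(S)=1+g(S).$$
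Let $\mathrm{Ask}(\xi,\lambda)$ denote the answer to the query $\theta+\varepsilon\xi/\lambda$. For an exact oracle, it maximizes $\xi(S)-\lambda g(S)$.

The next two procedures take a scale $s$. They start with the uncovered set $U=[m]$ and a weight $y_S=0$ on every super arm.

**Greedy cover.** Let $S=\mathrm{Ask}(\mathbf 1_U,s)$. If $|S\cap U|\le s\cdot\mathrm{cost}(S)$, stop. Otherwise add $1$ to $y_S$, remove $S$ from $U$, and repeat. We assign this procedure the *rate* $1$.

**Perturbed cover.** Its rate is $\rho=1$ if $r\ge k$, and $\rho=\min\{1,r^3/m\}$ otherwise. Put $\lambda=\rho s$ and $J=m^4L^5$. A *perturbation* $\xi$ vanishes outside $U$. On $U$ it has independent coordinates in $\{0,\dots,L\}$, with $\Pr(\xi_i\ge t)=\rho2^{-t}$ for $1\le t\le L$. Repeat the following at most $27L^5r$ times.

1. Draw independent perturbations $\xi^1,\dots,\xi^J$ and obtain $S^j=\mathrm{Ask}(\xi^j,\lambda)$ in one stage.
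2. Let $\widehat\Phi$ be the average of $\xi^j(S^j)-\lambda g(S^j)$. If $\widehat\Phi\le2\lambda$, stop.
3. For $i\in U$, let $\hat p_i$ be the fraction of $j$ with $i\in S^j$ and $\xi_i^j\ge1$. Sort these in decreasing order, choose $h$ to maximize $h\hat p_{(h)}$, and put $\tau=\hat p_{(h)}$.
4. Add $1/(J\tau)$ to $y_{S^j}$ for each $j$. Remove the first $h$ arms in this order from $U$.

**Algorithm 1.** In each batch $\ell$:

1. Compute $\Gamma$. For all $i$ in parallel, obtain $S_i=\mathrm{Ask}(\mathbf 1_{\{i\}},1/4)$ and give it weight $1/(m\cdot\mathrm{cost}(S_i))$. Call the resulting weight vector $y^0$.
2. Process the scales $s\in\{1,2,4,\dots,2^{\lceil\log_2k\rceil}\}$ in parallel. If $s\ge m/r$, run the greedy cover. If $s<m/r$, run the perturbed cover in exact mode, and skip the scale in approximate mode. Call the outputs $(U_s,y^s)$ and the rates $\rho_s$.
3. Form a distribution $\pi$ from the weights $\frac1L\big(y^0+\sum_s\frac{\rho_ss}{L^2m}y^s\big)$, placing the remaining mass on $\widehat S$. Play $B_\ell$ independent draws from $\pi$.
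4. For each arm observed $N_i\ge1$ times in the batch, with empirical mean $\hat\mu_i$, set $\theta_i\leftarrow\max\{\theta_i,\hat\mu_i-\sqrt{L/(2N_i)}\}$.

With a score oracle and $r<\min\{k,\sqrt{m/k}\}$, we run steps 1–3 on the subsets of feasible sets that have at most $r$ arms. The proof of Proposition 2 gives the details.

### 5.2 Regret Upper Bound

**Theorem 1.** *Algorithm 1 uses at most $\lceil\log_2\log_2T\rceil+1$ batches and $\mathrm{poly}(m,\log T)$ queries.*

*(a) With any $\alpha$-oracle, $\alpha\in[1/2,1]$, the approximate mode has depth $O(r\log\log T)$ and*
$$\mathbb E R_\alpha(T)=\widetilde O\big(\sqrt{mT}\,(\sqrt k+\psi_{\rm app}(r))\big).$$

*(b) With an exact oracle and $r\ge\min\{k,\sqrt{m/k}\}$, the exact mode has depth $\widetilde O(r)$ and*
$$\mathbb E R_1(T)=\widetilde O\big(\sqrt{mT}\,(\sqrt k+\psi_{\rm ex}(r))\big).$$

*(c) With a score oracle and $L+1$ colors, the conclusion of (b) holds for every $r\ge1$.*

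The proof is in Appendix A.

## 6 Lower Bound

The following theorems apply to every randomized learner with depth at most $r$ and at most $Q$ queries, even if it receives feedback after every round. The implicit constants are universal.

**Theorem 2 (Approximation oracles).** *Suppose $1/2\le\alpha\le1-2/k$, $\alpha k$ is an integer, and $T\ge mk^4$. There are a family $\mathcal I$, an $\alpha$-oracle and Bernoulli outcomes for which*
$$\mathbb E R_\alpha(T)=\Omega\Big(\sqrt{mT}\Big(\sqrt k+\frac{\psi_{\rm app}(r)}{\sqrt{\log(2rQ)}}\Big)\Big).$$

**Theorem 3 (Exact and score oracles).** *Suppose all queries use at most $c$ colors. There are a family $\mathcal I$, a score oracle and Bernoulli outcomes for which*
$$\mathbb E R_1(T)=\Omega\Big(\sqrt{mT}\Big(\sqrt k+\frac{\psi_{\rm ex}(r)}{\sqrt{c\log(2crQ)}}\Big)\Big).$$
*The case $c=1$ covers exact linear oracles.*

**Corollary 1 (Depth of near-optimal regret).** *Fix $\zeta\in(0,1)$. Let $m^\zeta\le k\le m/2$ and $mk^4\le T\le\mathrm{poly}(m)$, and allow $\mathrm{poly}(m)$ queries. The depth needed for worst-case expected $\alpha$-regret $\widetilde O(\sqrt{mkT})$ is*

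- *$\widetilde\Theta(m/\sqrt k)$ for $\alpha$-oracles with $1/2\le\alpha\le1-2/k$ and $\alpha k$ an integer;*
- *$\widetilde\Theta(\min\{k,m^{1/3},m^{1/2}k^{-1/4}\})$ for $\alpha=1$, with either an exact oracle or a score oracle with polylogarithmically many colors.*

For example, at $k=m^{0.1}$ an exact oracle needs depth about $m^{0.1}$, while relative error $2/k$ raises this to $m^{0.95}$. Theorem 3 also shows that the $\sqrt k$ loss of `SROQ-CMAB` is unavoidable at polylogarithmic depth with polynomially many queries. The constructions and proofs are in Appendix B.

## 7 Conclusion

Under oracle access, reducing the number of feedback batches to $O(\log\log T)$ leaves a polynomial amount of sequential planning. We determined that amount for approximate and exact oracles.

Three cases remain open. For exact linear oracles, we have not matched Theorem 3 at intermediate depths $r<\min\{k,\sqrt{m/k}\}$. Theorem 2 does not cover all values of $\alpha$ or short horizons. Our upper bounds are for linear rewards only.

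## A Proofs for the upper bound

Fix a batch. Let $\Gamma^+\ge\Gamma$ be the largest $\theta$-value of any set returned by the end of step 2. Call $A\in\mathcal I$ *competitive* if $\alpha\theta(A)\ge\Gamma^+-\varepsilon$. For an exact oracle this means $g(A)\le1$.

We show that a cover $(U,y)$ of scale $s$ and rate $\rho$ has three properties:

- **(C1)** $\sum_{S\ni i}y_S\ge1$ for every $i\notin U$.
- **(C2)** $\sum_Sy_S\,\mathrm{cost}(S)\le L^2m/(\rho s)$.
- **(C3)** $|A\cap U|\le8s$ for every competitive $A$.

### A.1 Greedy covers

**Lemma 1.** *The greedy cover takes at most $m/s+1$ stages and satisfies (C1)–(C3). Moreover, if $i$ belongs to a competitive set, then $i\in S_i$ and $\mathrm{cost}(S_i)\le4$.*

*Proof.* Each accepted set removes more than $s\cdot\mathrm{cost}(S)$ arms. This gives the stage count, (C1) and (C2). For the final answer $S$ and a competitive $A$,
$$\Gamma^+-\varepsilon+\frac{\alpha\varepsilon}s|A\cap U|\le\theta(S)+\frac\varepsilon s|S\cap U|\le\theta(S)+\varepsilon g(S)+\varepsilon\le\Gamma^++\varepsilon.$$
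Hence $|A\cap U|\le2s/\alpha\le4s$.

If $i\in A$, then $\theta(S_i)+4\varepsilon\mathbb 1\{i\in S_i\}\ge\alpha\theta(A)+2\varepsilon\ge\Gamma^++\varepsilon$. Since $\theta(S_i)\le\Gamma^+$, we get $i\in S_i$ and $\theta(S_i)\ge\Gamma-3\varepsilon$. □

### A.2 Perturbed covers

In this subsection the oracle is exact. For a perturbation $\xi$, define
$$X_U=\max_S\{\xi(S\cap U)-\lambda g(S)\}\in[0,kL],\qquad\Phi(U)=\mathbb EX_U.$$
For $i\in U$, let $p_i$ be the probability that $\xi_i\ge1$ and $i\in\mathrm{Ask}(\xi,\lambda)$. We have $\rho/2\le\mathbb E\xi_i\le\rho$, $\mathbb E\xi_i^2\le3\rho$ and $\lambda\ge1/m$.

**Lemma 2 (Removing frequent arms).** *For $H\subseteq U$ of size $h$,*
$$\Phi(U)-\Phi(U\setminus H)\ge\frac{\frac12\sum_{i\in H}p_i-2m^2L^22^{-L}}{\min\{k,\;L^2(1+\sqrt{\rho h})\}}.$$

*Proof.* Fix $i\in H$ and condition on the other coordinates. Then $X_U=X_{U\setminus\{i\}}+(\xi_i-z)_+$ for some $z\in[0,\infty]$. The event defining $p_i$ implies $\xi_i\ge t_0:=\max\{1,\lceil z\rceil\}$.

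If $z$ is finite, write $(\xi_i-z)_+=\sum_{t\ge1}a_t\mathbb 1\{\xi_i\ge t\}$, where $a_t\ge0$ and $a_{t_0+1}=1$. The law of $\xi_i$ satisfies
$$\Pr(\xi_i\ge t_0+1)\ge\tfrac12\Pr(\xi_i\ge t_0)-2^{-L},\qquad \mathrm{Cov}(\xi_i,\mathbb 1\{\xi_i\ge t\})\ge(t-1)\Pr(\xi_i\ge t).$$
The case $z=\infty$ contributes nothing to $p_i$. Removing the conditioning gives
$$\mathbb E[X_U-X_{U\setminus\{i\}}]\ge\frac{p_i}2-2^{-L},\qquad\mathbb E[(\xi_i-\mathbb E\xi_i)X_U]\ge\frac{p_i}2-2^{-L}.\tag{1}$$

Let $\Delta=X_U-X_{U\setminus H}\in[0,kL]$. For $i\in H$, the difference $X_U-X_{U\setminus\{i\}}$ is at most $\Delta$, and it vanishes unless $i$ lies in the returned maximizer. These differences therefore sum to at most $k\Delta$. The first inequality in (1) gives the bound with denominator $k$.

Next let $Z=\sum_{i\in H}(\xi_i-\mathbb E\xi_i)$. It is centered and independent of $X_{U\setminus H}$, so $\mathbb E[ZX_U]=\mathbb E[Z\Delta]$. Bernstein's inequality gives $\Pr(Z>\sqrt{6\rho hL}+L^2)\le e^{-L}$. Thus
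$$\mathbb E[Z\Delta]\le L^2(1+\sqrt{\rho h})\,\mathbb E\Delta+m^2L^2e^{-L}.$$
Summing the second inequality in (1) over $H$ gives the other bound. □

**Proposition 1.** *The perturbed cover always satisfies (C1) and (C2). It satisfies (C3) with probability at least $1-2(m+1)^2e^{-2L}$.*

*Proof.* Consider a stage that does not stop. Every removed arm receives weight at least $\hat p_i/\tau\ge1$, which gives (C1). Since $\hat p_{(j)}\le h\tau/j$ for all $j$, we have $\sum_i\hat p_i\le Lh\tau$. Writing $\bar g$ for the average of $g(S^j)$,
$$L^2h\tau\ge L\sum_i\hat p_i\ge\widehat\Phi+\lambda\bar g\ge\lambda(1+\bar g).\tag{2}$$
The stage adds cost $(1+\bar g)/\tau\le L^2h/\lambda$. Summing over stages gives (C2).

There are at most $m+1$ stages. By Hoeffding's inequality, with the stated probability every stage has $|\widehat\Phi-\Phi(U)|\le1/m$ and $|\hat p_i-p_i|\le1/(mL)^2$ for all $i$. Assume this event.

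A stage that does not stop has $\widehat\Phi>2/m$, so $1/m\le\Phi(U)\le\frac32\widehat\Phi$. By (2), $h\tau\ge\widehat\Phi/L^2\ge2/(mL^2)$. The removed arms therefore have $\sum p_i\ge h\tau/2$. For large $C_0$, the numerator in Lemma 2 is at least $h\tau/8\ge\Phi(U)/(12L^2)$.

If $h\le m/r$, the denominator is at most $2L^2r$, because either $k\le r$ or $\rho h\le r^2$. Such a stage multiplies $\Phi$ by at most $1-1/(24L^4r)$. Since $\Phi$ never increases and $\ln(mkL)\le L$, there are at most $24L^5r+1$ such stages. Fewer than $r$ stages have $h>m/r$. So the procedure stops in step 2 within its limit.

At that point $\Phi(U)\le3\lambda$. Also $\Phi(U)\ge\frac\rho2|A\cap U|-\lambda g(A)$ for every $A\in\mathcal I$. If $g(A)\le1$, this gives $|A\cap U|\le8s$. □

### A.3 The exploration distribution

**Proposition 2.** *In each case of Theorem 1, $\pi$ is a probability distribution with $\mathbb E_\pi g\le1$. Let $x_i=\Pr_{S\sim\pi}(i\in S)$. If all covers satisfy (C3), then every competitive $A$ has $\sum_{i\in A}x_i^{-1/2}\le W$.*

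*Proof.* Before division by $L$, each summand in step 3 has total cost at most $1$, by (C2) or by the definition of $y^0$. There are at most $L$ summands. This proves the first claim.

By Lemma 1, $x_i\ge1/(4Lm)$ for all $i\in A$. By (C1), $x_i\ge\rho_ss/(L^3m)$ for $i\notin U_s$. Assign each $i\in A$ to the largest scale $s$ with $i\notin U_s$, if there is one. At most $16s$ arms are assigned to $s$: they lie in $U_{2s}$, unless $s$ is the top scale, where $|A|\le s$.

Let $s_0$ be the smallest scale used, or $\infty$ if none is used. At most $\min\{k,8s_0\}$ arms are unassigned. Hence
$$\sum_{i\in A}x_i^{-1/2}\le2\sqrt{Lm}\,\min\{k,8s_0\}+16L^{3/2}\sum_s\sqrt{ms/\rho_s}.\tag{3}$$

In case (a), all rates equal $1$ and $\min\{k,8s_0\}=O(1+\psi_{\rm app})$. So (3) is at most $W$.

In case (b), $s_0=1$ and the last sum is $O\big(\sqrt{mk}+\sqrt{m\min\{k,m/r\}/\rho}\big)$. If $\rho=1$, this is $O(\sqrt{mk})$. Otherwise $\rho=r^3/m$ and $r\ge\sqrt{m/k}$, so $\sqrt{\min\{k,m/r\}/\rho}=\psi_{\rm ex}$.

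For case (c), it remains to treat $r<\min\{k,\sqrt{m/k}\}$, where $\psi_{\rm ex}=k/\sqrt r$. Let $\mathcal J$ consist of the subsets of feasible sets that have size at most $r$. Give $A\in\mathcal J$ the value $\max\{\theta(S):A\subseteq S\in\mathcal I\}$ in place of $\theta(A)$. The preceding proofs never use additivity of $\theta$, so they apply to $\mathcal J$ with size bound $r$ and rate $1$.

To implement $\mathrm{Ask}(\xi,\lambda)$ on $\mathcal J$, maximize over $S\in\mathcal I$ the quantity $\lambda\theta(S)/\varepsilon$ plus the sum of the $r$ largest values of $\xi$ on $S$. Then keep those arms. This is a score query colored by the values of $\xi$.

When playing, use the full set $S$. This preserves $g$ and can only increase each $x_i$. A competitive member of $\mathcal I$ splits into at most $\lceil k/r\rceil$ competitive members of $\mathcal J$. Each contributes $O(L^{3/2}\sqrt{mr})$ by (3), for a total of $O(L^{3/2}k\sqrt{m/r})$. □

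### A.4 Proof of Theorem 1

The depth and query bounds follow from Lemma 1, the stage limit, and the fact that a cover has at most $m+1$ stages.

Since $W\ge k$, we have $k/\varepsilon_*\le\sqrt T$. For $\ell\ge\lceil\log_2\log_2T\rceil$, it follows that $\varepsilon_{\ell-1}/\varepsilon_*\le T^{2^{-\ell}}\le2$ and $B_\ell\ge T/2$. This gives the batch count.

By Proposition 1 and the Hoeffding and Chernoff bounds, with probability at least $1-1/T$ the following hold in every batch:

- all covers satisfy (C3);
- $|\hat\mu_i-\mu_i|\le\sqrt{L/(2N_i)}$ whenever $N_i\ge1$;
- if the batch is not truncated, $N_i\ge B_\ell x_i/2$ whenever $B_\ell x_i\ge8L$.

Until one of these fails, $\theta\le\mu$, and after a complete batch $\ell$,
$$\mu_i-\theta_i\le\sqrt{8L/(B_\ell x_i)}.\tag{4}$$

Let $S^\star$ be optimal. We claim that at the start of batch $\ell$,
$$\Gamma\ge\alpha\,\mathrm{OPT}\quad\text{or}\quad\mu(S^\star)-\theta(S^\star)\le\varepsilon_{\ell-1}.\tag{5}$$
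The second alternative holds initially because $\varepsilon_0=k$. If $\Gamma^+\ge\alpha\mathrm{OPT}$ in some batch, the first alternative holds in all later batches, since $\theta$ only increases. Otherwise the second alternative holds in the current batch, so $\alpha\theta(S^\star)\ge\alpha\mathrm{OPT}-\varepsilon_{\ell-1}>\Gamma^+-\varepsilon_{\ell-1}$. Then $S^\star$ is competitive. Proposition 2 and (4) bound its next error by $W\sqrt{8L/B_\ell}\le\varepsilon_\ell$. This proves (5).

Since $\Gamma\ge\alpha\theta(S^\star)$, both alternatives give $\Gamma\ge\alpha\mathrm{OPT}-\varepsilon_{\ell-1}$. Also $\mathbb E_\pi\mu(S)\ge\Gamma-\varepsilon_{\ell-1}\mathbb E_\pi g\ge\Gamma-\varepsilon_{\ell-1}$. Given a past with no failure, batch $\ell$ thus has expected regret at most $2\varepsilon_{\ell-1}B_\ell\le4T\varepsilon_*$. Failures contribute at most $k$ in expectation. The total is $O(W\sqrt{LT}\log\log T)$. □

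## B Proofs for the lower bound

### B.1 Information-theoretic ingredients

**The term $\sqrt{mkT}$.** Let $K=\alpha k$, with $K=k$ for Theorem 3. Following Kveton et al. (2015), take $d=\lfloor m/k\rfloor\ge2$ disjoint groups of $k$ arms. The arms of a group share one Bernoulli outcome. Let $\mathcal I$ consist of the groups and their $K$-subsets, and let the oracle return a best $K$-subset.

This oracle is valid and independent of the means. The $\alpha$-regret is $K$ times the regret of a $d$-armed Bernoulli bandit. For $T\ge d$, the latter is $\Omega(\sqrt{dT})$ in the worst case (Auer et al., 2002, Theorem 5.1). This gives $\Omega(\sqrt{mkT})$ in both theorems.

**Common setup.** There are $n=m-k$ *ordinary* arms and $k$ *padding* arms. Set
$$\beta=2^{-12},\qquad s=\min\{k,\beta^2n/r\},\qquad L_Q=\lceil\log_2(2^{10}crQ)\rceil,$$
with $c=1$ for Theorem 2. Each construction specifies an integer $u\ge L_Q$, and we prove a regret bound $\Omega(s\sqrt{mT/u})$.

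We may assume $s\ge C_1u$ for a large universal constant $C_1$. Otherwise $s/\sqrt u\le\sqrt{C_1k}$, and the bound above suffices. Put
$$N=\lceil4uT/(\beta n)\rceil,\qquad\delta=\beta^2/(3\sqrt N).$$
Then $\delta=\Theta(\sqrt{m/(uT)})$ and $\delta\le\frac18\sqrt{m/T}$.

Ordinary arms have independent uniform signs $\sigma_i\in\{\pm1\}$, and padding arms have $\sigma_i=0$. Outcomes are independent Bernoulli variables with means $\frac12+\delta\sigma_i$. For $A\subseteq[n]$ with $|A|\le k$, let $S(A)$ be $A$ together with the first $k-|A|$ padding arms.

Each construction draws $r+1$ independent *levels*, independently of the signs. Level $j$ includes a *pool* $H_j\subseteq[n]$, which contains each ordinary arm independently with probability at most $\beta^2/r$. The levels and signs determine $\mathcal I$ and a valid oracle, called the *real* oracle. It suffices to prove expected regret $\Omega(T\delta s)$ on average over this random instance.

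For the analysis we also define an *ideal* oracle. In stage $j$ it uses only levels $1,\dots,j$ and the signs in their pools. An ideal answer is *wide* if it has more than $u$ ordinary arms outside those pools.

**Lemma 3 (Exposure).** *In the run against the ideal oracle, there are $\sigma$-fields $\mathcal G_j$ and sets $E_j\subseteq[n]$ with the following properties.*

*(i) $E_j$ and the queries of stage $j$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, the signs outside $E_j$ and the levels $j,\dots,r+1$ have their prior joint law.*

*(ii) With probability at least $1-4\beta$, every stage $j$ preceded by at most $T/k$ plays of wide answers has $|E_j|\le\beta n$.*

*Proof.* Let $\mathbb P_\pm$ be the laws of an arm's first $N$ observations under the two signs. Since $\mathrm{kl}(\frac12+\delta,\frac12-\delta)\le16\delta^2$, Pinsker's inequality bounds their total variation distance $\omega$ by $3\delta\sqrt N=\beta^2$. Write $\mathbb P_\pm=(1-\omega)\mathbb P_0+\omega\mathbb P'_\pm$.

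Mark each ordinary arm independently with probability $\omega$. Draw its first $N$ observations from $\mathbb P'_{\sigma_i}$ if it is marked, and from $\mathbb P_0$ otherwise. The ideal run can now be simulated by reading level $j$ only after the queries of stage $j$ are submitted. The simulation reads $\sigma_i$ only if $i$ is marked, lies in a pool already read, or is observed more than $N$ times.

Let $\mathcal G_j$ record the simulation up to the submission of stage $j$, and let $E_j$ be the set of arms whose signs have been read. Every decision to read a variable depends only on variables already read. This gives (i).

The marked arms and the first $r$ pools have expected total size at most $2\beta^2n$. By Markov's inequality, that size is at most $\beta n/2$ with probability at least $1-4\beta$. Under the condition in (ii), ordinary arms outside the pools already read have received at most $uT+T\le2uT$ observations. At most $2uT/N\le\beta n/2$ of them have received more than $N$. □

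**Lemma 4 (Coupling).** *Suppose that, given $\mathcal G_j$ with $|E_j|\le\beta n$, the two oracles disagree on each query of stage $j$ with probability at most $5cr2^{-L_Q}$. Then, with probability at least $1-2^{-7}$, the real and ideal runs agree until the horizon is reached or more than $T/k$ wide answers have been played.*

*Proof.* Use the same randomness in both runs. The event in Lemma 3(ii) fails with probability at most $4\beta$. A union bound over the queries of the ideal run adds at most $5crQ2^{-L_Q}$. The sum is at most $6\cdot2^{-10}$. □

**Lemma 5 (Balance).** *Let $|E|\le\beta n$. Call $P\subseteq[n]$ tame if $|P|\le3s$ and $|P\cap E|\le s/512$.*

*(i) If $P$ contains each arm independently with probability at most $s/n$, then it is tame except with probability $2^{1-s/1024}$.*

*(ii) If $A$ is a fixed subset of a tame set and the signs outside $E$ are independent and uniform, then $\Pr(\sigma(A)>s/256)\le2^{-L_Q}$.*

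*Proof.* For (i), apply Markov's inequality to $\mathbb E2^{|P|}\le e^s$ and $\mathbb E2^{|P\cap E|}\le e^{\beta s}$. For (ii), Hoeffding's inequality gives $\Pr(\sigma(A\setminus E)>s/512)\le\exp(-s/2^{21})$, and $s\ge C_1L_Q$. □

### B.2 Proof of Theorem 2

**Construction.** Let $K=\alpha k$, so $2\le K\le k-2$. Set $u=2L_Q$ and $\eta=s/n$. Each level consists only of its pool. The inclusion probability is $\eta$ for $H_1,\dots,H_r$ and $\eta/8$ for $H_{r+1}$. Let $A^\star$ be the first $\lceil s/32\rceil$ positive arms of $H_{r+1}$, or all of them if there are fewer. Put $S^\star=S(A^\star)$.

Given $w$, rank the arms by weight, breaking ties by index. Let $I_t$ be the $t$ heaviest ordinary arms. Define:

- $G_j$: the pool $H_j$ together with the $u$ heaviest ordinary arms outside it, or all of them if there are fewer;
- $Y_j$, for $1\le j\le r$: the $K$ heaviest arms among $G_j$ and the padding;
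- $Y_0$: the $K-1$ heaviest arms overall;
- $Y_\star$: the $K$ heaviest arms of $S^\star$.

Level $j\le r$ *accepts* $w$ if
$$|H_j\cap I_t|\ge\eta t/4-L_Q\ \text{ for all }t,\qquad\text{and}\qquad\sigma(Y_j\cap H_j)\le s/256.\tag{6}$$
If $j$ is the first accepting level, the *proposal* is the heavier of $Y_0$ and $Y_j$. Ties go to $Y_0$ throughout.

The real oracle returns the proposal if it exists and has weight at least $\alpha w(S^\star)$. Otherwise it returns the heavier of $Y_0$ and $Y_\star$. Let $\mathcal I$ consist of $S^\star$ and all possible answers. In stage $j$, the ideal oracle returns the proposal computed from levels $1,\dots,j$, or $Y_0$ if none of them accepts.

**Validity.** Every real answer has weight at least $\alpha w(S^\star)$, because $w(Y_\star)\ge\frac Kkw(S^\star)$. It also has weight at least $w(Y_0)$. Every feasible $S\ne S^\star$ has at most $K$ arms, so
$$w(Y_0)\ge\frac{K-1}Kw(S)\ge\frac K{K+2}w(S)\ge\alpha w(S).$$
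Hence the real oracle is an $\alpha$-oracle.

**Agreement.** Condition on $\mathcal G_j$ with $|E_j|\le\beta n$, and fix a query $w$ of stage $j$. We have $2^{\eta/4}(1-\eta/2)\le1$ and $2^{-\eta/4}(1+\eta/8)\le1$. So the processes
$$2^{\eta t/4-|H_j\cap I_t|}\qquad\text{and}\qquad2^{|H_{r+1}\cap I_t|-\eta t/4}$$
are nonnegative supermartingales in $t$. By the maximal inequality, each exceeds $2^{L_Q}$ with probability at most $2^{-L_Q}$.

The set $Y_j$ depends only on $w$ and $H_j$, so Lemma 5 applies to $Y_j\cap H_j$. Thus, except with probability $4\cdot2^{-L_Q}$, level $j$ accepts and $|H_{r+1}\cap I_t|\le\eta t/4+L_Q$ for all $t$.

On this event the first accepting level $j'$ is at most $j$. By (6), for every $t$,
$$|G_{j'}\cap I_t|=\min\{t,\,|H_{j'}\cap I_t|+u\}\ge|A^\star\cap I_t|.$$
Matching arms in order of rank gives an injection from $A^\star$ into $G_{j'}$ that never decreases weight. So $G_{j'}$ and the padding contain a $k$-set of weight at least $w(S^\star)$. Hence $w(Y_{j'})\ge\alpha w(S^\star)$, and both oracles return the proposal. The hypothesis of Lemma 4 holds.

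**Regret.** We always have $\alpha\mathrm{OPT}\ge K/2+\alpha\delta|A^\star|$. Since $T\ge mk^4$, we also have $\delta\le1/(8k^2)$. The real oracle gives three kinds of answer.

- A set $Y_0$ has $\alpha$-regret at least $\frac12-k\delta\ge\frac14$.
- An accepted set $Y_j$ has mean at most $K/2+\delta(s/256+u)\le K/2+\delta s/128$.
- A set $Y_\star$ has mean at most $K/2+\delta s/16$.

In particular, every round has $\alpha$-regret at least $-\delta s/16$.

The number of positive arms in $H_{r+1}$ is binomial with mean $s/16$. By a Chernoff bound and Lemma 4, with probability at least $31/32$ we have $|A^\star|\ge s/32$ and the coupling succeeds. There are then two cases.

If more than $T/k$ wide answers are played, each is a set $Y_0$. The regret is then at least $T/(4k)-T\delta s/16\ge T\delta s$.

Otherwise the runs agree throughout, so every play is a set $Y_0$ or an accepted set. Since $\alpha\mathrm{OPT}\ge K/2+\delta s/64$, every round costs at least $\delta s/128$.

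Therefore
$$\mathbb ER_\alpha(T)\ge T\delta s\Big(\frac{31}{32}\cdot\frac1{128}-\frac1{32}\cdot\frac1{16}\Big)\ge\frac{T\delta s}{256}.$$
As $s=\Theta(\psi_{\rm app})$ and $u=2L_Q$, the theorem follows. □

### B.3 Proof of Theorem 3

**Construction.** Put $\bar r=r+1$. For $j\in[\bar r]$, define
$$\eta_j=\frac{\beta^2}r\Big(1-\frac j{2\bar r}\Big),\qquad q=\frac{sr}{\beta^2n}\le1,$$
$$D=L_Q+\lceil4cq\bar rL_Q\rceil,\qquad\Lambda_j=2^{(\bar r+1-j)D},\qquad u=(\bar r+1)D.$$
Then $u=O\big(cL_Q(r+r^3s/m)\big)$.

The pool $H_j$ has inclusion probability $\eta_j$. Given $H_j$, level $j$ has a Poisson process of *templates* $(P,a)$, where $P\subseteq H_j$ and $a\in\{0,1,2,\dots\}$. Its intensity is
$$\Lambda_j\,2^{-a}\,q^{|P|}(1-q)^{|H_j|-|P|}.$$
Equivalently, there are $\mathrm{Poisson}(2\Lambda_j)$ conditionally independent templates. In each, $a$ is geometric and $P$ is a *$q$-sample* of $H_j$, meaning that it keeps each arm independently with probability $q$.

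A template generates the family
$$\mathcal A(P,a)=\{A\subseteq[n]:|A|\le k,\ |A\setminus P|\le a\}.$$
Let $\mathcal A_j$ be the union of these families over level $j$. Put $\mathcal I_0=\{S(\emptyset)\}$ and $\mathcal I_{\bar r}=\{S(A):A\in\mathcal A_{\bar r}\}$. For $1\le j\le r$, put
$$\mathcal I_j=\{S(A):A\in\mathcal A_j,\ |A\setminus H_j|\le u,\ \sigma(A\cap H_j)\le s/128\}.$$

The real oracle maximizes over $\mathcal I=\bigcup_j\mathcal I_j$. It breaks ties toward the lowest level and then lexicographically. In stage $j$, the ideal oracle does the same over $\mathcal I_0\cup\dots\cup\mathcal I_j$. No ideal answer is wide.

For a fixed query, let $V(P,a)$ be the largest objective value of $S(A)$ over $A\in\mathcal A(P,a)$. Let $V_j$ be the maximum of $V$ over the templates of level $j$, or $-\infty$ if there are none.

**Lemma 6 (Earlier levels dominate).** *For a fixed query and $1\le j<l\le\bar r$, we have $\Pr(V_l>V_j)\le(c+1)2^{-L_Q}$.*

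*Proof. Step 1: matching the pools.* Scan the ordinary arms of one color by decreasing weight. Match each arm of $H_l\setminus H_j$ to an earlier unmatched arm of $H_j\setminus H_l$, if one exists. The number of failures is the maximum of a walk that steps up on $H_l\setminus H_j$ and down on $H_j\setminus H_l$.

The ratio $\gamma$ of its down probability to its up probability satisfies
$$\gamma\ge\eta_j/\eta_l\ge1+1/(2\bar r)\ge2^{1/(2\bar r)}.$$
Raising $\gamma$ to the position of the walk gives a martingale. So the maximum exceeds $2\bar rL_Q$ with probability at most $2^{-L_Q}$.

Hence, except with probability $c2^{-L_Q}$, there are a set $X\subseteq H_l$ with $|X|\le2c\bar rL_Q$ and an injection $\phi:H_l\setminus X\to H_j$. This injection preserves colors and never decreases weight. It fixes $H_l\cap H_j$ and sends all other arms outside $H_l$. Condition on pools for which it exists.

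*Step 2: comparing templates.* We claim that for $P\subseteq H_l$,
$$V(P,a)\le V(P',a+|P\cap X|)\qquad\text{whenever }P'\supseteq\phi(P\setminus X).\tag{7}$$
Take $A\in\mathcal A(P,a)$ and let $A_1=A\cap(P\setminus X)$. Replace each $i\in A_1$ by $\phi(i)$, unless $\phi(i)$ is already in $A$. The resulting set $A'$ has the same color counts, hence the same padding, and at least the same weight.

An arm $i\in A'\setminus P'$ either lies in $(A\setminus A_1)\setminus P'$, or lies in $A_1$ and has $\phi(i)\in(A\setminus A_1)\cap P'$. Since $\phi$ is injective,
$$|A'\setminus P'|\le|A\setminus A_1|\le a+|P\cap X|.$$
This proves (7).

*Step 3: comparing intensities.* Let $P$ be a $q$-sample of $H_l$. Let $P'$ be $\phi(P\setminus X)$ together with an independent $q$-sample of the part of $H_j$ outside the image of $\phi$. Then $P'$ is a $q$-sample of $H_j$, independent of $Z=|P\cap X|$.

Let $\nu_j(v)$ be the expected number of templates of level $j$ with value at least $v$. By (7) and the substitution $a'=a+Z$,
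$$\nu_l(v)\le\Lambda_l\sum_{a\ge0}2^{-a}\Pr\big(V(P',a+Z)\ge v\big)\le\frac{\Lambda_l}{\Lambda_j}\,\mathbb E[2^Z]\,\nu_j(v)\le2^{-D}(1+q)^{|X|}\nu_j(v)\le2^{-L_Q}\nu_j(v).$$

For a Poisson process, $\Pr(V_j<v)=e^{-\nu_j(v)}$. Thus $V_j$ stochastically dominates the maximum of $2^{L_Q}$ independent copies of $V_l$. Given the pools, $V_j$ and $V_l$ are independent. Symmetry among the copies gives $\Pr(V_l>V_j)\le1/(2^{L_Q}+1)$. □

**Agreement.** Condition on $\mathcal G_j$ with $|E_j|\le\beta n$, and fix a query of stage $j$. By Lemmas 3(i) and 6, $V_j\ge V_l$ for all $l>j$, except with probability $r(c+1)2^{-L_Q}$. If level $j$ has no templates, then on this event neither does any later level, and the oracles agree.

Otherwise choose a template $(P,a)$ and a set $A\in\mathcal A(P,a)$ attaining $V_j$, by a rule that uses only the query and level $j$. We exclude three more events.

- Some template of level $j$ has $a>u$. The expected number of these is $\Lambda_j2^{-u}\le2^{-L_Q}$.
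- Some template of level $j$ has a set that is not tame. Averaged over $H_j$, such a set contains each arm independently with probability $q\eta_j\le s/n$. By Lemma 5(i), the expected number is at most $2^{u+2-s/1024}\le2^{-L_Q}$.
- The chosen $P$ is tame but $\sigma(A\cap P)>s/256$. This has probability at most $2^{-L_Q}$ by Lemma 5(ii).

Outside these events, $|A\setminus H_j|\le u$ and $\sigma(A\cap H_j)\le s/256+u\le s/128$. So $S(A)\in\mathcal I_j$, and it is at least as good as every set in a later level. By the tie-breaking rule, the oracles agree. The total failure probability is at most $(r(c+1)+3)2^{-L_Q}\le5cr2^{-L_Q}$, as Lemma 4 requires.

**Regret.** Level $\bar r$ has a template except with probability $e^{-2\Lambda_{\bar r}}$. The number of positive arms in its first template is binomial with mean $s/4$. By a Chernoff bound and Lemma 4, with probability at least $1/2$ the two runs agree throughout and this template has at least $s/8$ positive arms.

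On that event $\mathrm{OPT}\ge k/2+\delta s/8$, because $\lceil s/8\rceil\le k$. Every ideal answer has mean at most $k/2+\delta(s/128+u)\le k/2+\delta s/16$. Regret is nonnegative when $\alpha=1$, so $\mathbb ER_1(T)\ge T\delta s/32$.

Finally, $s=\Theta(\min\{k,m/r\})$ gives
$$\frac s{\sqrt u}=\Omega\Big(\frac{\min\{s/\sqrt r,\ \sqrt{ms/r^3}\}}{\sqrt{cL_Q}}\Big)=\Omega\Big(\frac{\psi_{\rm ex}(r)}{\sqrt{cL_Q}}\Big).\qquad\square$$

### B.4 Proof of Corollary 1

Suppose the regret is $\widetilde O(\sqrt{mkT})$. The relevant lower bound gives $\psi(r)\le b\sqrt k$ for some $1\le b\le\mathrm{polylog}(m)$.

For an approximation oracle, $k>b\sqrt k$ once $m$ is large. Hence $m/r\le b\sqrt k$, that is, $r\ge m/(b\sqrt k)$. Theorem 1(a) with $r=\lceil m/\sqrt k\rceil$ matches this.

For an exact or score oracle, let $r^*=\min\{k,m^{1/3},m^{1/2}k^{-1/4}\}$. One of the three terms of $\psi_{\rm ex}$ is at most $b\sqrt k$, and each possibility gives $r\ge r^*/b^2$. Conversely, $\psi_{\rm ex}(\lceil r^*\rceil)\le\sqrt k$ and $r^*\ge\min\{k,\sqrt{m/k}\}$, so Theorem 1(b) applies. □
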